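\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\RR{\mathbb R}
\newcommand\WW{\mathbb W}
\newcommand\cC{\mathcal C}
\newcommand\cF{\mathcal F}

\title{Sequential contracting in continuous time\\ without a bound on the sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk neutral principal makes non-negative lump-sum payments, at fixed dates, to a possibly impatient agent who controls the drift of a Brownian output at quadratic cost. For the utility $\xi^{1/\gamma}$, Alonso Alvarez, Bayraktar, Ekren and Huang characterized the principal's value as a viscosity solution, under a bound $K$ on the sensitivity of the contract. We remove the bound and allow any unbounded, increasing, concave utility. Between payments, and at positive promised utility, the value is smooth and strictly concave in that utility, and it is obtained from a semilinear heat equation. There is exactly one optimal contract schedule, and each payment is a nondecreasing function of the balance of one account. For power utility we also determine the cost of the bound. It is zero above an explicit threshold if $1<\gamma\le2$, and of exact order $K^{-(2\gamma-1)/(\gamma-2)}$ as $K\to\infty$ if $\gamma>2$.
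\end{abstract}

\section{Introduction}

An employee works continuously but is paid on a calendar. At each payment date the employer must decide how much to pay and how much to defer. Deferred pay keeps the employee motivated, but it is costly if he is risk averse or impatient. Alonso Alvarez, Bayraktar, Ekren and Huang \cite{ABEH} formulated this problem in continuous time. Their benchmark model has a risk neutral principal, quadratic effort cost, power utility, discounting by the agent and limited liability. Their Theorem 2 identifies the principal's value with the continuous viscosity solution of a recursive system of HJB equations, and gives a lower semicontinuous selection of optimal intermediate payments. It requires the sensitivity $Z$ of the agent's continuation utility to output to satisfy $|Z|\le K$, and it does not produce an optimal contract. Concavity of the value and monotonicity of the payments appear there as numerical observations.

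The continuous time theory goes back to Holmstr\"om and Milgrom \cite{HM}, and the reduction to a control problem is due to Sannikov \cite{San} and to Cvitani\'c, Possama\"i and Touzi \cite{CPT}. Kr\v sek and Possama\"i \cite{KP} obtain optimal contracts in a relaxed formulation, and \cite{AEH} treats payment dates chosen by the principal. For repeated payments in discrete time, see \cite{Lam,Rog}.

The results closest to ours concern a single lump sum. For quadratic cost, Cvitani\'c, Wan and Zhang \cite{CWZ} find it by pointwise optimization. Chen, Qian and Qiao \cite{CQQ} prove classical regularity and uniqueness of the optimal contract under limited liability, with a risk averse principal, no discounting, and a smooth utility for the agent whose derivative is bounded above and away from zero. Bovo, De Angelis and Villeneuve \cite{BDV} prove smoothness and construct an optimal contract for an agent with exponential utility and limited liability. Huang and Touzi \cite{HT} reduce the principal's problem to a backward SDE for risk neutral or exponential agents, without limited liability. None of these covers intermediate lump sums, or discounting together with limited liability.

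We make three contributions. Firstly, in Section \ref{s:bench} we solve the HJB system with $K=\infty$, for any number of payments, any discount rate $k\ge0$ and any utility satisfying Assumption \ref{a:U}. Within each period the value is smooth and strictly concave in the promised utility $y>0$ (Theorem \ref{t:value}).

Secondly, we construct the optimal schedule and show that it is unique among all admissible path dependent schedules (Theorem \ref{t:contract}). The payment rules are nondecreasing and $1$-Lipschitz, and the agent works until the last date.

Finally, in Section \ref{s:cap} we return to power utility and finite $K$ (Theorem \ref{t:cap}). The value in \cite{ABEH} is concave for every $K$, and its payment rules are unique, nondecreasing and $1$-Lipschitz. If $\gamma\le2$, it equals the unconstrained value above an explicit threshold for $K$. If $\gamma>2$, every finite bound is costly, and we find the exact order of the loss.

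Our dual variable is, up to sign and a shift by the output, the quantity that stays constant along optimal paths in the one-payment problem of \cite{CWZ,CQQ}. The heat equation for the exponential of the continuation utility also appears in \cite{CQQ}. Smoothness through convex duality is familiar from portfolio choice \cite{BMZ}. The preservation of concavity rests on two classical ideas: the variation diminishing property of the Gaussian kernel \cite{Kar}, and the counting of sign changes for parabolic equations \cite{Mat}. Discounting makes the dual equation nonlinear. We handle it by attaching a dual process to \emph{every} schedule (Lemma \ref{l:dual}), which gives optimality, uniqueness and the lower bound on the loss.

\section{Set up}

Let $W$ be the canonical process on $C([0,T],\RR)$, let $\WW$ be the Wiener measure, with expectation $\EE$, and let $(\cF_t)$ be the augmented filtration. Fix dates $0=T_0<T_1<\dots<T_N=T$. A \emph{schedule} is a vector $\xi=(\xi_1,\dots,\xi_N)$, where $\xi_i\ge0$ is $\cF_{T_i}$-measurable and $\EE[e^{p\xi_i}]<\infty$ for all $p\ge0$. The value of the firm is
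\[
X_t=x_0+W_t-\sum_{i<N,\ T_i\le t}\xi_i .
\]
An \emph{action} is a predictable process $\alpha$ such that $L^\alpha:=\mathcal E(\int_0^\cdot\alpha\,dW)$ is a martingale and $\EE[(L^\alpha_T)^{1+\epsilon}]<\infty$ for some $\epsilon>0$. Under $\PP^\alpha:=L^\alpha_T\cdot\WW$, with expectation $\EE^\alpha$, the process $W$ has drift $\alpha$. The agent has a discount rate $k\ge0$, a reservation utility $R_a\ge0$ and a utility function $U$.

\begin{ass}\label{a:U}
$U:[0,\infty)\to[0,\infty)$ is continuous, increasing, concave and unbounded, and $U(0)=0$.
\end{ass}

This assumption is in force throughout. The function $g:=U^{-1}$ is convex. We write $g'$ for its right derivative and $\partial g$ for its subdifferential, with $\partial g(0)=(-\infty,g'(0)]$. The benchmark model of \cite{ABEH} is the case $g(y)=y^\gamma$, $\gamma>1$.

\section{The principal-agent problem}

Given a schedule, the agent maximizes at time $t$
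\begin{equation}\label{e:agent}
\EE^\alpha\Big[\sum_{T_i>t}e^{-k(T_i-t)}U(\xi_i)-\frac12\int_t^Te^{-k(s-t)}\alpha_s^2\,ds\,\Big|\,\cF_t\Big].
\end{equation}
The next statement is a version of \cite[Propositions 1 and 2]{ABEH}.

\begin{proposition}\label{p:agent}
For each schedule there is a unique adapted pair $(Y,Z)$ such that $\sup_t|Y_t|$ has exponential moments of all orders and
\begin{equation}\label{e:Y}
\begin{gathered}
dY_t=\big(kY_t-\tfrac12Z_t^2\big)dt+Z_t\,dW_t\quad\text{on each }[T_{i-1},T_i),\\
Y_{T_i-}=Y_{T_i}+U(\xi_i),\qquad Y_T=0.
\end{gathered}
\end{equation}
The process $Y$ is non-negative and is the value of \eqref{e:agent}, and $Z$ is the unique optimal action. Moreover
\begin{equation}\label{e:L}
L^Z_t=\exp\Big(Y_t-Y_0+\sum_{T_i\le t}U(\xi_i)-k\int_0^tY_s\,ds\Big),
\end{equation}
and $\sup_tL_t^Z$ has moments of all orders.
\end{proposition}

Thus the limited liability constraint $Y\ge0$ holds automatically. The principal's continuation payoff is
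\[
\Pi_t:=\EE^Z\Big[W_T-W_t-\sum_{T_i>t}\xi_i\,\Big|\,\cF_t\Big].
\]
For $t<T$ and $y\ge0$, let $v(t,y)$ be the supremum of $\Pi_t$ over the schedules of the model started at $t$ that have $Y_t=y$. Let $v^K(t,y)$ be the same supremum under the constraint $|Z|\le K$. The principal's values are
\[
V_p:=x_0+\sup_{y\ge R_a}v(0,y),\qquad V_p^K:=x_0+\sup_{y\ge R_a}v^K(0,y).
\]
Set $f_N:=-g$ and
\begin{equation}\label{e:f}
f_i(y):=\sup_{0\le\eta\le y}\{v(T_i,y-\eta)-g(\eta)\},\qquad i<N,
\end{equation}
and define $f_i^K$ from $v^K$ in the same way. Let $H_K(s):=\sup_{|a|\le K}\{a+\frac12sa^2\}$ and $H:=H_\infty$. Then $H(s)=-1/(2s)$ for $s<0$, and $H(s)=\infty$ otherwise.

For $g(y)=y^\gamma$ and $K<\infty$, the function $v^K$ is the one studied in \cite{ABEH}, where the problem is rewritten in strong formulation. By \cite[Theorem 2]{ABEH}, it extends continuously to each strip $[T_{i-1},T_i]\times[0,\infty)$ and is a viscosity solution of
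\begin{equation}\label{e:HJBK}
\begin{gathered}
v^K_t+kyv^K_y+H_K(v^K_y+v^K_{yy})=0,\\
v^K(t,0)=0,\qquad v^K(T_i-,\cdot)=f_i^K.
\end{gathered}
\end{equation}
We use this result only for part 1 of Theorem \ref{t:cap}.

\section{The benchmark model with unbounded sensitivity}\label{s:bench}

Define the dual value function by
\[
\varphi(t,q):=\sup_{y\ge0}e^y\big(q+v(t,y)\big)\quad(t<T,\ q\in\RR),\qquad\varphi(T,q):=q .
\]

\begin{theorem}\label{t:value}
Under Assumption \ref{a:U}, the following holds for each $i\in\{1,\dots,N\}$.
\begin{enumerate}
\item The function $v$ is $C^\infty$ on $[T_{i-1},T_i)\times(0,\infty)$, extends continuously to $[T_{i-1},T_i]\times[0,\infty)$, and solves
\begin{equation}\label{e:HJB}
v_t+kyv_y+H(v_y+v_{yy})=0,\qquad v(t,0)=0,\qquad v(T_i-,\cdot)=f_i .
\end{equation}
It is the only continuous viscosity solution whose difference from $f_i(e^{k(T_i-t)}y)$ is bounded.
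\item For $t\in[T_{i-1},T_i)$ and $y>0$ we have $v_{yy}<0$ and $v_y+v_{yy}<0$. Also $v_y(t,0+)=\infty$ and $v(t,\infty)=-\infty$. Hence $v(t,\cdot)$ has a unique maximizer $b(t)$, and $b(t)>0$.
\item On $[T_{i-1},T_i)\times\RR$ the function $\varphi$ is $C^\infty$, with $\varphi_q>1$ and $\varphi_{qq}>0$. It satisfies
\begin{align}
\varphi_t+\tfrac12\varphi_{qq}&=k\,\varphi\log\varphi_q,\label{e:dual}\\
\varphi(T_i-,q)&=\max_{\xi\ge0}e^{U(\xi)}\varphi(T_i,q-\xi),\label{e:jump}
\end{align}
and $v(t,y)=\inf_q\{e^{-y}\varphi(t,q)-q\}$.
\end{enumerate}
\end{theorem}

The optimal schedule is described by the functions
\begin{equation}\label{e:lrz}
\ell:=\log\varphi_q,\qquad r:=\varphi/\varphi_q,\qquad z:=\varphi_{qq}/\varphi_q .
\end{equation}

\begin{theorem}\label{t:contract}
Let Assumption \ref{a:U} hold.
\begin{enumerate}
\item For $i\le N$, the maximum in \eqref{e:jump} is attained at a single point $\Xi_i(q)$, the solution $\xi$ of $r(T_i,q-\xi)\in\partial g(U(\xi))$. For $i<N$, the supremum in \eqref{e:f} is attained at a single point $\eta_i^*(y)$. Both $\Xi_i$ and $\eta_i^*$ are nondecreasing and $1$-Lipschitz. For $y>0$ we have $\eta_i^*(y)<y$, and $\eta^*_i(y)=0$ if and only if $v_y(T_i,y)\ge-g'(0)$.
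\item Let $y_0>0$ and $q_0:=-(v+v_y)(0,y_0)$. The system
\begin{equation}\label{e:account}
\begin{gathered}
Q^*_0=q_0,\qquad dQ^*_t=dW_t-k\,r(t,Q^*_t)\,dt\quad\text{on each }[T_{i-1},T_i),\\
\xi_i^*=\Xi_i(Q^*_{T_i-}),\qquad Q^*_{T_i}=Q^*_{T_i-}-\xi_i^*
\end{gathered}
\end{equation}
has a unique strong solution, and $\xi^*$ is, up to null sets, the only schedule that attains $v(0,y_0)$. Under it, for all $t<T$,
\[
Y^*_t=\ell(t,Q^*_t)>0,\qquad Z_t^*=z(t,Q_t^*)>0,
\]
and $U(\xi_i^*)=\eta_i^*(Y^*_{T_i-})$ for $i<N$.
\item The value $V_p$ is attained by exactly one schedule, the one with $y_0=\max\{R_a,b(0)\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The process $Q^*$ is an account that is credited with output and debited with payments. If $k=0$, then \eqref{e:dual} is the heat equation and $Q^*_t=X_t+q_0-x_0$ for $t<T$. Each optimal payment then depends only on the current value of the firm. If $k>0$, the balance is also pulled toward the zero of $\varphi(t,\cdot)$.
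\end{remark}

\begin{remark}
For power utility $g'(0)=0$. So for $i<N$ the agent is paid at $T_i$ exactly when his continuation utility lies above the informational rent region $[0,b(T_i)]$, and he is never paid in full before $T$. Both features were observed numerically in \cite[Section 5]{ABEH}.
\end{remark}

\section{The effect of the bound $K$}\label{s:cap}

\begin{theorem}\label{t:cap}
Let $U(\xi)=\xi^{1/\gamma}$ with $\gamma>1$.
\begin{enumerate}
\item For all $K\in(0,\infty)$ and $t<T$, the function $v^K(t,\cdot)$ is concave. For $i<N$, the maximizer in the definition of $f_i^K(y)$ is unique, and is nondecreasing and $1$-Lipschitz in $y$. It vanishes if and only if $y$ is at most the largest maximizer of $v^K(T_i,\cdot)$.
\item If $\gamma\le2$ and $K\ge N(2-\gamma)^{2-\gamma}/\gamma$, where $0^0=1$, then $v^K=v$, and the schedule \eqref{e:account} satisfies $|Z^*|\le K$.
\item If $\gamma>2$ and $J\subset(0,\infty)$ is compact, there are $c,C,K_0>0$, depending on $J$ and the data of the model, such that
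\[
cK^{-\frac{2\gamma-1}{\gamma-2}}\le v(0,y)-v^K(0,y)\le CK^{-\frac{2\gamma-1}{\gamma-2}},\qquad y\in J,\ K\ge K_0 .
\]
Bounds of the same form hold for $V_p-V_p^K$.
\end{enumerate}
\end{theorem}

\begin{remark}
The computations in \cite{ABEH} use $\gamma=2$. In that case Theorems \ref{t:value} and \ref{t:contract} describe the constrained problem itself whenever $K\ge N/2$. We do not claim that $v^K$ is smooth when the bound is active.
\end{remark}

\appendix
\section{Appendix}

Constants $c,C>0$ may change from line to line.

\subsection{Proof of Proposition \ref{p:agent}}

We use the following result of Briand and Hu \cite{BH}. Consider a BSDE whose generator is Lipschitz in $y$, and convex with quadratic growth in $z$, and whose terminal value has exponential moments of all orders. It has exactly one solution for which $\sup|Y|$ has all exponential moments and $\int Z^2dt$ has all moments. We apply this backward, period by period, with the generator $z^2/2-ky$.

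The condition on $Z$ follows from the one on $Y$. Indeed, in each period $\frac12\int Z^2dt\le|\int Z\,dW|+C\sup|Y|$, and localization and the Burkholder--Davis--Gundy inequality bound all moments of the left side.

Formula \eqref{e:L} restates \eqref{e:Y}. It gives the moments of $\sup L^Z$, so $Z$ is an action. For any action $\alpha$, H\"older's inequality shows that $\int Z(dW-\alpha\,dt)$ is a square integrable $\PP^\alpha$-martingale. Hence \eqref{e:agent} equals
\[
Y_t-\tfrac12\EE^\alpha\Big[\int_t^Te^{-k(s-t)}(\alpha_s-Z_s)^2ds\,\Big|\,\cF_t\Big].
\]
This identifies the value and the optimal action. Taking $\alpha=0$ gives $Y\ge0$. \qed

\subsection{The transform}

\begin{definition}
For $\kappa\in(0,\infty]$, let $\cC_\kappa$ be the set of continuous concave $f:[0,\infty)\to\RR$, with $f(0)=0$ and $f(\infty)=-\infty$, for which $p_f(y)-y/\kappa$ is nondecreasing on $(0,\infty)$. Here $p_f:=-(f+f')$ and $f'$ is the right derivative. We set
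\[
\hat f(q):=\sup_{y\ge0}e^y(q+f(y)).
\]
A function $\psi:\RR\to\RR$ has property \textup{(D)} if it is convex, $\psi(q)-q\to0$ as $q\to-\infty$, $\psi(q)/q\to\infty$ as $q\to\infty$, $\psi(q)\le Ce^{q/c}$ for some $c,C>0$, and $\log\psi$ is concave on $\{\psi>0\}$.
\end{definition}

Note that $-g\in\cC_\infty$, and that (D) implies $\psi\ge q$ and $\psi'\ge1$.

\begin{lemma}\label{l:transform}
\textup{(a)} If $f\in\cC_\infty$, then $\hat f$ has property \textup{(D)} and $f(y)=\inf_q\{e^{-y}\hat f(q)-q\}$. For $c>0$,
\begin{equation}\label{e:affine}
f(y)\le a-cy\ \text{ for all }y\quad\Longleftrightarrow\quad\hat f(q)\le c\,e^{(q+a)/c-1}\ \text{ for all }q.
\end{equation}
For $\kappa<\infty$, we have $f\in\cC_\kappa$ if and only if $\log\hat f'$ is $\kappa$-Lipschitz.

\textup{(b)} Let $\psi$ be smooth, with property \textup{(D)} and $\psi''>0$. Then $\psi=\hat f$ for some $f\in\cC_\infty$. Define $\ell,r,z$ from $\psi$ as in \eqref{e:lrz}. Then $\ell$ is a diffeomorphism from $\RR$ onto $(0,\infty)$, $r'\ge0$, and at $y=\ell(q)$
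\begin{equation}\label{e:dict}
f=r-q,\qquad f'=-r,\qquad f''=-r'/z,\qquad f'+f''=-1/z .
\end{equation}
In particular $f'(0+)=\infty$.
\end{lemma}

\begin{proof}
(a) The function $F(m):=-mf(\log m)$ on $[1,\infty)$ has right derivative $p_f(\log m)$. So it is convex, continuous and superlinear, $F(1)=0$, and $\hat f$ is its Legendre transform. This gives the inversion formula and the first three conditions in (D). It also gives the last assertion, since $\partial\hat f$ and $\partial F$ are inverse graphs.

In \eqref{e:affine}, the direct implication follows by maximizing over all real $y$. The converse follows by taking $q=c(y+1)-a$ in the inversion formula. Since $f$ has such an affine majorant, the fourth condition holds. Finally, $y+\log(q+f(y))$ is jointly concave on the convex set where it is defined, so its supremum over $y$ is concave in $q$.

(b) The range of $\psi'$ is $(1,\infty)$. The Legendre transform $F$ of $\psi$ is finite and continuous on $[1,\infty)$, and $F(1)=0$. Put $f(y):=-e^{-y}F(e^y)$. Then $\hat f=\psi$ and $f(\ell)=r-q$. Differentiating, with $\ell'=z$ and $r'=1-rz$, gives \eqref{e:dict}. Hence $p_f(\ell(q))=q$, and $p_f$ is increasing.

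Where $\psi\le0$ we have $r'\ge1$. Where $\psi>0$, the function $r=1/(\log\psi)'$ is nondecreasing. So $f$ is concave. The exponential bound gives $f(\infty)=-\infty$ as in \eqref{e:affine}, and $r(-\infty)=-\infty$ gives $f'(0+)=\infty$.
\end{proof}

\subsection{One contracting period}

Write $P_h\psi(q):=\EE[\psi(q+W_h)]$ for the heat semigroup.

\begin{lemma}\label{l:steps}
Let $f\in\cC_\kappa$.

\textup{(a)} If $\lambda\ge1$, then $f(\lambda\,\cdot)\in\cC_\kappa$.

\textup{(b)} If $h>0$, then $P_h\hat f$ is the transform of a function $f^h\in\cC_\kappa$ with $f^h\ge f$. If $f\le a-cy$ with $c>0$, then $f^h\le a+h/(2c)-cy$.
\end{lemma}

\begin{proof}
(a) We have $p_{f(\lambda\cdot)}(y)=p_f(\lambda y)-(\lambda-1)f'(\lambda y)$, and $f'$ is nonincreasing.

(b) Let $\psi=\hat f$. The function $P_h\psi$ is smooth, dominates $\psi$, and has a positive second derivative. By dominated convergence, $P_h\psi(q)-q\to0$ as $q\to-\infty$. The operator $P_h$ multiplies $e^{q/c}$ by $e^{h/(2c^2)}$. For finite $\kappa$, it preserves the inequalities $\psi'(q+s)\le e^{\kappa s}\psi'(q)$, $s\ge0$. By Lemma \ref{l:transform}, it remains to prove log-concavity.

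Fix $A>0$ and $\mu\in\RR$, and let $d(x):=\psi(x)-Ae^{\mu x}$. We claim that $\{P_hd>0\}$ is an interval. Let $q_1<q_2<q_3$ with $P_hd(q_1)>0$ and $P_hd(q_3)>0$. By (D), the nonempty set $\{d>0\}$ is an interval $(x_1,x_2)$ with $x_1>-\infty$.

Let $n_j$ be the Gaussian density with mean $q_j$ and variance $h$. The ratio $s=n_3/n_1$ is increasing in $x$, and $n_2/n_1=Cs^\vartheta$ with $\vartheta\in(0,1)$. Let $a_1+a_3s$ be the line that meets the concave function $Cs^\vartheta$ at $s(x_1)$ and $s(x_2)$. If $x_2=\infty$, take the horizontal line through the first point. Then $a_1>0$, $a_3\ge0$, and $n_2-a_1n_1-a_3n_3$ is non-negative on $(x_1,x_2)$ and non-positive elsewhere. Integrating against $d$ gives
\[
P_hd(q_2)\ge a_1P_hd(q_1)+a_3P_hd(q_3)>0,
\]
which proves the claim.

Since $P_hd=P_h\psi-Ae^{\mu^2h/2}e^{\mu q}$, the set where $\log P_h\psi$ exceeds any given affine function is an interval. This is equivalent to concavity.
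\end{proof}

In the next statement, $\tau$ is the time left until the next payment.

\begin{proposition}\label{p:period}
Let $f\in\cC_\kappa$. There is a continuous function $u$ on $[0,\infty)^2$, with $u(0,\cdot)=f$ and $u(\tau,\cdot)\in\cC_\kappa$ for all $\tau$, that has the following properties.

\textup{(a)} The transform $\phi(\tau,\cdot)$ of $u(\tau,\cdot)$ is jointly continuous. For $\tau>0$ it is smooth, and
\begin{equation}\label{e:phi}
\phi_\tau=\tfrac12\phi_{qq}-k\phi\log\phi_q,\qquad\phi_{qq}>0,\qquad(\phi/\phi_q)_q>0.
\end{equation}

\textup{(b)} On $(0,\infty)^2$ the function $u$ is smooth, $u_{yy}<0$, $u_y+u_{yy}<0$, and $u_\tau=kyu_y+H(u_y+u_{yy})$. Also $u_y(\tau,0+)=\infty$ for $\tau>0$.

\textup{(c)} $0\le u(\tau,y)-f(e^{k\tau}y)\le C(1+\tau)$.
\end{proposition}

\begin{proof}
\emph{Step 1: splitting.} Divide $[0,\infty)$ into intervals of length $1/n$, and define $u^n$ starting from $f$. On the first half of each interval, apply $P_{2\sigma}$ to the transform. On the second half, dilate the argument by $e^{2k\sigma}$. Here $\sigma$ is the time elapsed in the current half interval.

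Let $\Lambda_n(\tau)\ge1$ be the accumulated dilation, so that $\Lambda_n(\tau)\to e^{k\tau}$. By Lemma \ref{l:steps}, $u^n(\tau,\cdot)\in\cC_\kappa$. For every majorant $a-cy$ of $f$ with $c>0$, the same lemma gives
\begin{equation}\label{e:sandwich}
f(\Lambda_n(\tau)y)\le u^n(\tau,y)\le a+\tau/c-c\Lambda_n(\tau)y .
\end{equation}
So the transforms $\phi^n$ are locally bounded, uniformly in $n$. By convexity, so are the derivatives $\phi_q^n\ge1$.

For $f_0\in\cC_\infty$, the transform of $f_0(e^{k\sigma}\cdot)$ is
\[
\psi(\sigma,q)=\max_{x\ge0}\exp(xe^{-k\sigma})(q+f_0(x)).
\]
The maximizers are locally bounded. Hence $\psi$ is locally Lipschitz, and the envelope theorem gives $\psi_\sigma=-k\psi\log\psi_q$ almost everywhere. Therefore, in the sense of distributions,
\[
\phi^n_\tau=\chi_n\phi^n_{qq}-2(1-\chi_n)k\phi^n\log\phi^n_q,
\]
where $\chi_n(\tau)$ is the indicator of the first halves. Mollifying in $q$ at scale $\epsilon\le1$ gives, locally,
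\[
|\phi^n(\tau,q)-\phi^n(\tau',q)|\le C(\epsilon+|\tau-\tau'|/\epsilon).
\]
So a subsequence converges locally uniformly to some $\phi$ with $\phi(0,\cdot)=\hat f$. By convexity $\phi^n_q\to\phi_q$ almost everywhere, and $\chi_n\to\frac12$ weakly-$*$. Thus $\phi$ is a distributional solution of the equation in \eqref{e:phi}.

The term $k\phi\log\phi_q$ is locally bounded. Interior $L^p$ regularity for the heat equation shows that $\phi$ and $\phi_q$ are locally H\"older continuous for $\tau>0$. Since $\phi_q\ge1$, iterating the interior Schauder estimates gives $\phi\in C^\infty$ there. See \cite{Lie} for these estimates.

\emph{Step 2: property \textup{(D)}.} Convexity, log-concavity, the bound $\phi\ge q$ and the Lipschitz bound on $\log\phi_q$ pass to the limit. So do the transformed inequalities \eqref{e:sandwich}, which give the two growth conditions. Only the limit at $-\infty$ remains.

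The function $w:=\phi-q$ is non-negative and nondecreasing in $q$, and it grows at most exponentially. Since $-\phi\log(1+w_q)\le q^-w_q$, we have $w_\tau\le\frac12w_{qq}+kq^-w_q$. Let $dS=kS^-ds+dW$ with $S_0=q$. Then $S\le q^++2\sup_{[0,\tau]}|W|$ on $[0,\tau]$, and It\^o's formula gives
\[
w(\tau,q)\le\EE[w(0,S_\tau)].
\]
As $q\to-\infty$ we have $S_\tau\to-\infty$ almost surely. So $w(\tau,q)\to0$ by dominated convergence.

\emph{Step 3: strict inequalities.} Define $\ell,r,z$ from $\phi$ as in \eqref{e:lrz}, and let $\omega:=\phi_{qq}\ge0$. Differentiating the equation gives
\begin{align}
\omega_\tau&=\tfrac12\omega_{qq}-k(r\omega)_q-k(1+\ell)\omega,\notag\\
\ell_\tau&=\tfrac12\ell_{qq}+\tfrac12z^2-k\ell-krz,\label{e:ell}\\
r_\tau&=\tfrac12r_{qq}+(z-kr)r_q+kr.\notag
\end{align}
If $\omega$ vanished at a point with $\tau>0$, the strong maximum principle would give $\omega(\tau,\cdot)\equiv0$. This contradicts superlinear growth. So Lemma \ref{l:transform}(b) applies. It defines $u(\tau,\cdot)\in\cC_\kappa$ and gives $r_q\ge0$.

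By the last equation, $r_q$ also solves a homogeneous linear parabolic equation with smooth coefficients. It equals $1$ at the zero of $\phi(\tau,\cdot)$. Hence $r_q>0$, again by the strong maximum principle.

\emph{Step 4: the function $u$.} Smoothness follows from the inverse function theorem, and the signs in (b) follow from \eqref{e:dict}. At $y=\ell(\tau,q)$,
\[
u_\tau=e^{-y}\phi_\tau=z/2-kry=H(u_y+u_{yy})+kyu_y .
\]
In the limit, \eqref{e:sandwich} reads $f(e^{k\tau}y)\le u\le a+\tau/c-ce^{k\tau}y$. Fix $x_1>0$ with $f'(x_1)<0$. The tangent line of $f$ at $\max\{x_1,e^{k\tau}y\}$ then gives (c).

Finally, $u$ is upper semicontinuous, as an infimum of continuous functions. It dominates the continuous function $f(e^{k\tau}y)$, with equality when $\tau=0$ or $y=0$. So it is continuous up to the boundary.
\end{proof}

\subsection{A payment date}

\begin{lemma}\label{l:pay}
Let $u=u(\tau,\cdot)\in\cC_\kappa$ be given by Proposition \ref{p:period}, with $\tau>0$. Let $r=\hat u/\hat u'$, suppose that $-g\in\cC_{\kappa_g}$, and set $f(y):=\max_{0\le\eta\le y}\{u(y-\eta)-g(\eta)\}$.

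\textup{(a)} The maximizer $\eta(y)$ is unique, nondecreasing and $1$-Lipschitz. For $y>0$ we have $\eta(y)<y$, and $\eta(y)=0$ if and only if $u'(y)\ge-g'(0)$. Moreover $f\in\cC_{\kappa+\kappa_g}$.

\textup{(b)} We have $\hat f(q)=\max_{\xi\ge0}e^{U(\xi)}\hat u(q-\xi)$. The maximizer $\Xi(q)$ is unique, is characterized by $r(q-\xi)\in\partial g(U(\xi))$, and is nondecreasing and $1$-Lipschitz. Also $\hat f\in C^1$, and
\begin{equation}\label{e:elljump}
\log\hat f'(q)=U(\Xi(q))+\log\hat u'(q-\Xi(q)).
\end{equation}
Part \textup{(b)} also holds with $\hat u(q)=r(q)=q$ and $f=-g$.
\end{lemma}

\begin{proof}
(a) The function $f$ is continuous and concave, with $f(0)=0$ and $f(\infty)=-\infty$. The maximizer is unique because $u$ is strictly concave. Let $y>0$. Since $u'(0+)=\infty$, we have $x:=y-\eta>0$, and optimality is equivalent to $-u'(x)\in\partial g(\eta)$. This gives the criterion for $\eta=0$.

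As $-u'$ is strictly increasing and $\partial g$ is monotone, $x$ and $\eta$ cannot move in opposite directions. Their sum is $y$, so both are nondecreasing and $1$-Lipschitz. The function $u(\cdot-\eta)-g(\eta)$ touches the concave function $f$ from below at $y$. Hence $f'(y)=u'(x)$ and
\[
p_f(y)=p_u(x)+g(\eta).
\]
Take $0<y_1<y_2$, and write $\Delta$ for increments between these points. The identity gives $\Delta p_f\ge\Delta x/\kappa\ge0$.

We claim that also $\Delta p_f\ge\Delta\eta/\kappa_g$. We may assume $\eta_2>\eta_1$. If $\eta_1=0$, we may increase $y_1$ to the last zero of $\eta$. In either case $u'(x_1)\le0$, so $u(x_2)\le u(x_1)$. The optimality conditions then give
\[
\Delta p_f\ge g(\eta_2)+g'(\eta_2-)-g(\eta_1)-g'(\eta_1)\ge\Delta\eta/\kappa_g .
\]
The two estimates together yield $\Delta p_f\ge\Delta y/(\kappa+\kappa_g)$.

(b) We have
\[
\hat f(q)=\sup_{\eta,x\ge0}e^{\eta+x}\big(q-g(\eta)+u(x)\big)=\sup_{\eta\ge0}e^\eta\hat u(q-g(\eta)).
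\]
The one-sided derivatives in $\eta$ have the signs of $r(q-g(\eta))-g'(\eta\pm)$. These expressions are strictly decreasing and eventually negative. This proves uniqueness and the characterization. As in (a), both $\Xi(q)$ and $q-\Xi(q)$ are nondecreasing. The envelope theorem, with a unique maximizer, gives $\hat f\in C^1$ and \eqref{e:elljump}. The argument is the same for $\hat u(q)=q$.
\end{proof}

\subsection{Proofs of Theorems \ref{t:value} and \ref{t:contract}}

Start from $-g$, and apply Proposition \ref{p:period}, with $\tau=T_i-t$, and Lemma \ref{l:pay} alternately. This defines a candidate value $\bar v$. Until we show that $\bar v=v$, the letter $\varphi$ denotes the transform of $\bar v$, with $\varphi(T,q)=q$. The candidate has all the properties in Theorem \ref{t:value} and in part 1 of Theorem \ref{t:contract}, except that viscosity uniqueness is still to be proved.

We record three further facts. First, on each closed strip $\varphi$ is continuous, and convex and $C^1$ in $q$. So $\ell$ and $r$ are continuous up to $T_i-$. Second, convexity and the exponential bound give $0\le\ell\le C(1+q^+)$. Third, $\varphi\ge q$ everywhere and $\varphi(t,q)\le q+\varphi(t,0)$ for $q\le0$. So there is $\bar R$ such that
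\begin{equation}\label{e:inward}
q\,r(t,q)\ge0\quad\text{whenever }|q|\ge\bar R.
\end{equation}

Put
\[
\Psi(t,y,q):=e^{-y}\varphi(t,q)-q,\qquad\Gamma(t,y,q):=\Psi(t,y,q)-\bar v(t,y).
\]
For $t<T$ we have $\Gamma\ge0$, with equality if and only if $y=\ell(t,q)$. Let $\theta(d):=d/(1-e^{-d})$, with $\theta(0)=1$. This function is smooth, and $0<\theta(d)\le1+d^+$.

Given any schedule $\xi$, a time $s<T$ and $q\in\RR$, define its \emph{dual process} by $Q_s=q$ and
\begin{equation}\label{e:Q}
\begin{gathered}
dQ_t=dW_t-\beta_t\,dt,\qquad\beta_t:=k\,r(t,Q_t)\,\theta\big(\ell(t,Q_t)-Y_t\big),\\
Q_{T_i}=Q_{T_i-}-\xi_i\qquad(T_i>s).
\end{gathered}
\end{equation}
Path by path, this is an ordinary differential equation for $Q-W$. Its coefficient is locally Lipschitz on $[T_{i-1},T_i)\times\RR$. Since $Y\ge0$, the drift is bounded when $Q$ is bounded, by a constant that does not depend on the schedule. By \eqref{e:inward} it points inward for large $|Q|$. So there is a unique adapted solution, it has left limits at the dates $T_i$, and
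\begin{equation}\label{e:Qbound}
\sup|Q|\le|q|+\bar R+2N\sup|W|+\sum_i\xi_i .
\end{equation}

\begin{lemma}\label{l:dual}
\textup{(a)} The process $M_t:=\Psi(t,Y_t,Q_t)+W_t-\sum_{s<T_i\le t}\xi_i$ is a $\PP^Z$-martingale between payment dates. Its jump at $T_i$ is non-positive, and vanishes if and only if $\xi_i=\Xi_i(Q_{T_i-})$.

\textup{(b)} Almost surely, $\Pi_t\le\bar v(t,Y_t)$ for all $t<T$.

\textup{(c)} Let $Y_0>0$, and start $Q$ at time $0$ from the point $q_0$ with $\ell(0,q_0)=Y_0$. For every stopping time $\sigma<T$,
\begin{equation}\label{e:gap}
\bar v(0,Y_0)-\Pi_0\ge\EE^Z\big[\Gamma(\sigma,Y_\sigma,Q_\sigma)\big].
\end{equation}
This also holds for $\sigma\le T_1$ if values at $T_1$ are read as left limits.
\end{lemma}

\begin{proof}
(a) Let $B:=W-\int Z\,dt$ and $D:=\ell(t,Q)-Y$. By \eqref{e:Y}, $d(e^{-Y})=-e^{-Y}(kY\,dt+Z\,dB)$. By It\^o's formula and \eqref{e:dual}, the drift of $M$ under $\PP^Z$ is
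\[
e^{-Y}\big[k\varphi\ell+(Z-\beta)\varphi_q-kY\varphi-Z\varphi_q\big]+\beta=krDe^D-\beta(e^D-1)=0 .
\]
By \eqref{e:Qbound}, $\sup|Q|$ has all exponential moments under $\WW$. Since $\varphi$ grows at most exponentially and $L_T^Z$ has all moments, $\sup|M|$ is $\PP^Z$-integrable. So the local martingale is a martingale up to each $T_i-$. The jump at $T_i$ equals
\[
e^{-Y_{T_i-}}\Big(e^{U(\xi_i)}\varphi(T_i,Q_{T_i-}-\xi_i)-\varphi(T_i-,Q_{T_i-})\Big),
\]
and Lemma \ref{l:pay}(b) applies.

(b) Since $\Psi(T,0,\cdot)=0$, part (a) gives $\Pi_s\le\Psi(s,Y_s,q)$. Take the infimum over rational $q$, for each rational $s$. Then use the right continuity of $\Pi$ and of $\bar v(t,Y_t)$.

(c) By optional sampling,
\[
\bar v(0,Y_0)=M_0\ge\EE^Z[M_\sigma]=\Pi_0+\EE^Z\big[\Psi(\sigma,Y_\sigma,Q_\sigma)-\Pi_\sigma\big].
\]
Now use (b). For the last assertion, apply Fatou's lemma along $\sigma\wedge(T_1-1/n)$.
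\end{proof}

\emph{Existence, and $v=\bar v$.} Lemma \ref{l:dual}(b) gives $v\le\bar v$. At $y=0$ the zero schedule gives equality. Let $y_0>0$, and let $\ell(0,q_0)=y_0$. By \eqref{e:dict}, this means $q_0=-(\bar v+\bar v_y)(0,y_0)$.

The system \eqref{e:account} is solved path by path, like \eqref{e:Q}. Since the $\Xi_i$ are Lipschitz, induction over the periods gives $\sup|Q^*|+\sum_i\xi_i^*\le C(1+\sup|W|)$. So $\xi^*$ is a schedule.

Set $Y^*:=\ell(t,Q^*)$ and $Z^*:=z(t,Q^*)$. Then $\sup Y^*$ has all exponential moments. By It\^o's formula and \eqref{e:ell}, the pair solves the equation in \eqref{e:Y}. By \eqref{e:elljump} it has the required jumps, and $Y_T^*=0$. So it is the pair of Proposition \ref{p:agent}, and $Q^*$ is the dual process of $\xi^*$.

By Lemma \ref{l:dual}(a), $M$ is a martingale on $[0,T]$. Hence $\Pi_0=M_0=\bar v(0,y_0)$. The same argument applies from any initial time, so $v=\bar v$. Along this solution $\Gamma=0$ and $M$ has no jumps. Thus $f_i(Y^*_{T_i-})=v(T_i,Y^*_{T_i})-\xi_i^*$ for $i<N$, which means that $U(\xi_i^*)=\eta_i^*(Y^*_{T_i-})$.

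\emph{Uniqueness of the schedule.} Suppose that $\xi$ attains $v(0,y_0)$, and let $Q$ be its dual process started from $q_0$. By \eqref{e:gap} at deterministic times, and by right continuity, $Y_t=\ell(t,Q_t)$ for all $t<T$. So $\beta=kr(t,Q)$. Also $\EE^Z[M_T]=\Pi_0=M_0$, so the jumps of $M$ vanish and $\xi_i=\Xi_i(Q_{T_i-})$. Thus $(Q,\xi)$ solves \eqref{e:account}, and $\xi=\xi^*$. Part 3 of Theorem \ref{t:contract} follows from the strict concavity of $v(0,\cdot)$.

\emph{Uniqueness of the viscosity solution.} Use the variable $\tau=T_i-t\in[0,\Delta]$, where $\Delta=T_i-T_{i-1}$. Let $\tilde v\ne v$ be another solution in the stated class, so that $\tilde v-v$ is bounded. Choose $\varsigma\in\{-1,1\}$ and $\delta,m>0$ such that, for all small $\epsilon>0$, the function
\[
\varsigma(\tilde v-v)-\frac{\delta}{\Delta-\tau}-\epsilon e^{k\tau}y
\]
has a maximum of at least $m$. The maximum point lies in the closed set $E:=\{\varsigma(\tilde v-v)\ge m\}$, which avoids $\{\tau=0\}$ and $\{y=0\}$.

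On $E$ we have $s:=v_y+v_{yy}\le-c$ for some $c>0$. For large $y$ this follows from $s\le v_y\le v/y$ and Proposition \ref{p:period}(c). On the rest of $E$ it follows by compactness. The viscosity inequality for $\tilde v$ at the maximum point, together with \eqref{e:HJB}, gives
\[
\delta/\Delta^2\le\big|H(s+\varsigma\epsilon e^{k\tau})-H(s)\big| .
\]
Since $H$ is Lipschitz on $(-\infty,-c/2]$, this fails for small $\epsilon$. \qed

\subsection{Proof of Theorem \ref{t:cap}}

\emph{Proof of part 1.} We argue by backward induction, assuming that $f_i^K$ is concave. Use the variable $\tau=T_i-t$. For all real $a$ and $p$, the function
\[
A(\tau,y):=a+pe^{k\tau}y+\int_0^\tau H_K(pe^{k\sigma})\,d\sigma
\]
is a classical solution of the equation in \eqref{e:HJBK}.

Suppose that $v^K(\tau_0,\cdot)$ is not concave for some $\tau_0\in(0,T_i-T_{i-1})$. Then we can choose $A$ so that $d:=v^K-A$ has the signs $+,-,+$ at three points $(\tau_0,y_j)$ with $0<y_1<y_2<y_3$. Proposition \ref{p:period}(c) and induction give $v^K\le v\le C-cy^\gamma$. So there is $\bar y>y_3$ such that $d(\cdot,\bar y)<0$ on $[0,\tau_0]$.

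Work in the rectangle $[0,\tau_0]\times[0,\bar y]$. Every connected component of $\{d>0\}$ or of $\{d<0\}$ meets one of the sides $\{y=0\}$, $\{\tau=0\}$, $\{y=\bar y\}$. Otherwise, for small $\epsilon>0$, the function $|d|-\epsilon\tau$ would attain a positive maximum in that component. The viscosity inequality, which as usual extends to one-sided extrema at $\tau=\tau_0$, would give $\epsilon\le0$.

Follow the boundary from $(\tau_0,0)$ through $(0,0)$ to $(0,\bar y)$. On the first side $d$ is nondecreasing, because $H_K\ge0$. On the second it is concave. So the part of these two sides where $d>0$ is connected. It follows that $(\tau_0,y_1)$ and $(\tau_0,y_3)$ are joined by a path in $\{d>0\}$. But $(\tau_0,y_2)$ is joined to one of the three other sides by a path in $\{d<0\}$. The four endpoints interlace on the boundary of the rectangle, so the paths intersect. This is a contradiction.

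By continuity, $v^K(T_{i-1},\cdot)$ is also concave. Then so is $f^K_{i-1}$ if $i>1$, which completes the induction.

The objective $v^K(T_i,y-\eta)-\eta^\gamma$ is strictly concave in $\eta$. It has increasing differences in $(y,\eta)$, and also in $(y,x)$ where $x=y-\eta$. So its maximizer is unique, and both $\eta$ and $y-\eta$ are nondecreasing. Since $g'(0)=0$, the maximizer vanishes at $y>0$ exactly when the left derivative of $v^K(T_i,\cdot)$ at $y$ is non-negative. \qed

\medskip
\emph{Proof of part 2.} For any utility, Proposition \ref{p:period} and Lemma \ref{l:pay} show that $-g\in\cC_\kappa$ implies $v(t,\cdot)\in\cC_{N\kappa}$ for all $t<T$. By Lemma \ref{l:transform}(a),
\begin{equation}\label{e:zbound}
-g\in\cC_\kappa\quad\Longrightarrow\quad0<z\le N\kappa .
\end{equation}
For $g(y)=y^\gamma$ with $\gamma\le2$, the infimum of $g'+g''$ is reached at $y=2-\gamma$ and equals $\gamma(2-\gamma)^{\gamma-2}$. So we may take $\kappa=(2-\gamma)^{2-\gamma}/\gamma$. Every optimal schedule then satisfies the constraint. \qed

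\medskip
Part 3 needs an estimate for small intervals. It is a form of the classical comparison with reflected Brownian motion.

\begin{lemma}\label{l:small}
Let $dS=dW+\mu_t\,dt$ on $[0,\Delta]$, with $\mu$ progressively measurable, and let $0<\rho\le\frac12$.

\textup{(a)} If $|\mu_t|\le\mu_0$ whenever $|S_t|\le1$, then $\WW(|S_\Delta|\le\rho)\le C\rho$.

\textup{(b)} If $|\mu|\le\mu_0$ and $|S_0|\le a$, then $\WW(|S_\Delta|\le\rho,\ \max|S|\le2a+3)\ge c\rho$.

The constants depend only on $\mu_0$, on $\Delta$, and in \textup{(b)} on $a$. They are locally uniform in $\Delta>0$.
\end{lemma}

\begin{proof}
By Tanaka's formula, $|S|$ is the sum of $|S_0|$, a Brownian motion $\tilde W$, the drift $\int\operatorname{sgn}(S)\mu\,dt$ and a local time at zero. The processes
\[
V^\pm_u:=\tilde W_\Delta-\tilde W_{\Delta-u}\pm\mu_0u,\qquad0\le u\le\Delta,
\]
are Brownian motions with constant drift.

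(a) Suppose $|S_\Delta|\le\rho$. Let $\sigma$ be the last time at which $|S|\ge1$, or $0$ if there is none. For $t\ge\sigma$ we have $\rho\ge|S_t|+V^-_{\Delta-t}$. So either $V^-\le\rho$ on $[0,\Delta]$, or $V^-$ reaches $-\frac12$ before it exceeds $\rho$. Each event has probability at most $C\rho$.

(b) Let $\sigma$ be the last zero of $S$ in $[0,t]$, or $0$ if there is none. Then $|S_t|\le|S_\sigma|+V^+_{\Delta-\sigma}-V^+_{\Delta-t}$. Hence the event in (b) contains
\[
\{-a-2\le V^+\le\rho\text{ on }[0,\Delta],\ \ V^+_\Delta\le-a\}.
\]
By the reflection principle and Girsanov's theorem, $V^+$ reaches $-1$ before $\rho$ and before time $\Delta/2$ with probability at least $c\rho$. From there, it stays in $(-a-2,0)$ and ends below $-a$ with probability at least $c$.
\end{proof}

\emph{Proof of part 3.} Let $q_i$ be the zero of $\varphi(T_i,\cdot)$. Then $\Xi_i$ vanishes exactly on $(-\infty,q_i]$. For $q>q_i$, the utility $\eta=U(\Xi_i(q))$ solves $r(T_i,q-\eta^\gamma)=\gamma\eta^{\gamma-1}$. Since $r_q(T_i,q_i)=1$,
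\begin{equation}\label{e:cusp}
U(\Xi_i(q_i+\rho))\sim(\rho/\gamma)^{1/(\gamma-1)}\qquad\text{as }\rho\downarrow0 .
\end{equation}

\emph{Upper bound.} Let
\[
g_\delta(y):=y^\gamma+\epsilon\delta^{\gamma-4}y^2\big((\delta-y)^+\big)^2 .
\]
This function is $C^1$, with $g_\delta'(0)=0$, and
\[
g_\delta''(\delta s)=\delta^{\gamma-2}\big[\gamma(\gamma-1)s^{\gamma-2}+\epsilon(2-12s+12s^2)\mathbf 1_{s<1}\big].
\]
Fix $\epsilon\in(0,1)$ so small that the bracket is at least some $c_0>0$. Then $g_\delta^{-1}$ satisfies Assumption \ref{a:U}, and $-g_\delta\in\cC_\kappa$ with $\kappa=\delta^{2-\gamma}/c_0$. Choose $\delta$ so that $N\kappa=K$, and let $v_\delta$ be the unconstrained value for $g_\delta$.

The pair $(Y,Z)$ depends only on the utilities delivered. By \eqref{e:zbound}, the optimal schedule for $g_\delta$ has $|Z|\le K$. Delivering the same utilities costs no more under $g$. So $v^K\ge v_\delta$.

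Conversely, deliver the utilities $U(\xi_i^*)$ in the model with $g_\delta$. The difference $g_\delta-g$ is at most $\delta^\gamma$ and vanishes outside $(0,\delta)$. With $\PP^*:=\PP^{Z^*}$, we get
\[
v(0,y)-v^K(0,y)\le v(0,y)-v_\delta(0,y)\le\delta^\gamma\sum_{i=1}^N\PP^*\big(0<U(\xi_i^*)<\delta\big).
\]
For small $\delta$, \eqref{e:cusp} shows that the $i$-th event implies $|Q^*_{T_i-}-q_i|\le C\delta^{\gamma-1}$. On this event, \eqref{e:L} gives
\[
L^{Z^*}_{T_i}/L^{Z^*}_{T_{i-1}}\le\exp\ell(T_i-,Q^*_{T_i-})\le C.
\]
Apply Lemma \ref{l:small}(a) to $Q^*-q_i$, conditionally on $\cF_{T_{i-1}}$. Each probability in the sum is then at most $C\delta^{\gamma-1}$. So the loss is at most $C\delta^{2\gamma-1}=CK^{-(2\gamma-1)/(\gamma-2)}$.

\emph{Lower bound.} Take any schedule with $Y_0=y_0\in J$ and $|Z|\le K$, and let $Q$ be its dual process as in Lemma \ref{l:dual}(c). We work on $[0,T_1]$, and read values at $T_1$ as left limits. No constant below depends on the schedule, on $y_0$ or on $K$. The idea is that $Y$ cannot follow the steep rise of $\ell^-:=\ell(T_1-,\cdot)$ at $q_1$.

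By \eqref{e:elljump} and \eqref{e:cusp}, there is $c_1>0$ such that, for small $\rho$,
\begin{equation}\label{e:rise}
\ell^-(q_1+\rho)-\ell^-(q_1)\ge\delta:=c_1\rho^{1/(\gamma-1)} .
\end{equation}
Since $v(T_1-,y)\le\Psi(T_1-,y,q\pm\rho)$, the convexity of $\varphi$ gives
\begin{equation}\label{e:bregman}
\Gamma(T_1-,y,q)\ge\rho\max\big\{e^{\ell^-(q-\rho)-y}-1,\ 1-e^{\ell^-(q+\rho)-y}\big\}.
\end{equation}

Choose $a$ with $|q_0-q_1|\le a$ for all $y_0\in J$, and let $I:=[q_1-2a-4,\,q_1+2a+4]$. While $Q\in I$, its drift is bounded by some $\mu_0$. Since $v(t,y)\to-\infty$ as $y\to\infty$, uniformly in $t$, there is $\bar y>\max J$ such that $\Gamma(t,\bar y,q)\ge1$ on $[0,T_1]\times I$. Let $\sigma$ be the first time at which $Q\in\partial I$ or $Y=\bar y$, capped at $T_1$. By \eqref{e:L}, $L^Z_\sigma\ge e^{-\bar y(1+kT)}$. So \eqref{e:gap} gives
\begin{equation}\label{e:loss}
v(0,y_0)-\Pi_0\ge c\,\EE\big[\Gamma(\sigma,Y_\sigma,Q_\sigma)\big].
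\end{equation}

Set
\[
S_t:=Q_{t\wedge\sigma}-q_1+W_t-W_{t\wedge\sigma},\qquad\tilde Y_t:=Y_{t\wedge\sigma},\qquad s:=T_1-\rho^2 .
\]
For small $\rho$, Lemma \ref{l:small}(b) shows that the event
\[
E_1:=\big\{|S_s|\le\rho,\ \textstyle\max_{[0,s]}|S|\le2a+3\big\}
\]
has $\WW$-probability at least $c\rho$. Put $\varsigma:=1$ if $\tilde Y_s\le\ell^-(q_1)+\delta/2$, and $\varsigma:=-1$ otherwise. Let $E_2$ be the event on which
\[
\varsigma(W_{T_1}-W_s)\ge4\rho,\qquad\max_{[s,T_1]}|W-W_s|\le5\rho,\qquad|\tilde Y_{T_1}-\tilde Y_s|\le\delta/4 .
\]
Given $\cF_s$, the first two conditions hold with a universal probability $p_0>0$. Fix $\epsilon>0$ with $64\epsilon^2\le p_0/2$, and define $\rho$ by $K\rho=\epsilon\delta$. That is,
\[
\rho=(\epsilon c_1/K)^{(\gamma-1)/(\gamma-2)} .
\]
For large $K$, the drift of $\tilde Y$ contributes at most $(k\bar y+K^2/2)\rho^2\le\delta/8$ on $[s,T_1]$. The martingale part has conditional variance at most $\epsilon^2\delta^2$. By Chebyshev's inequality, $\WW(E_2\,|\,\cF_s)\ge p_0/2$. Hence $\WW(E_1\cap E_2)\ge c\rho$.

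Take $K$ so large that also $\mu_0\rho\le1$, $7\rho\le1$ and $\delta\le1$. On $E_1\cap E_2$ we then have $|S|\le2a+3$ on $[0,T_1]$, and $\varsigma S_{T_1}\ge2\rho$. In particular $Q_\sigma\notin\partial I$. If $Y_\sigma=\bar y$, then $\Gamma(\sigma,Y_\sigma,Q_\sigma)\ge1$. Otherwise $\sigma=T_1$, and one of the following holds:
\begin{align*}
Q_\sigma&\ge q_1+2\rho\quad\text{and}\quad Y_\sigma\le\ell^-(q_1)+3\delta/4,\\
Q_\sigma&\le q_1-2\rho\quad\text{and}\quad Y_\sigma\ge\ell^-(q_1)+\delta/4 .
\end{align*}
In both cases, \eqref{e:rise} and \eqref{e:bregman} give $\Gamma(\sigma,Y_\sigma,Q_\sigma)\ge\rho\delta/8$. By \eqref{e:loss},
\[
v(0,y_0)-\Pi_0\ge c\rho^2\delta=cK^{-(2\gamma-1)/(\gamma-2)} .
\]
Taking the supremum of $\Pi_0$ over the schedules proves the lower bound.

Finally, let $y^*:=\max\{R_a,b(0)\}>0$. The upper bound at $y^*$ gives the upper bound for $V_p-V_p^K$. For the lower bound, take $J=[y^*/2,2y^*]$. For $y\ge R_a$ outside $J$, strict concavity gives $v^K(0,y)\le v(0,y)\le v(0,y^*)-c$, and for $y\in J$ the estimate above applies. \qed

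\begin{thebibliography}{ABEH24}

\bibitem[ABEH24]{ABEH} G.~Alonso Alvarez, E.~Bayraktar, I.~Ekren, and L.~Huang. Sequential optimal contracting in continuous time. arXiv:2411.04262, 2024.

\bibitem[AEH25]{AEH} G.~Alonso Alvarez, I.~Ekren, and L.~Huang. Contracting with discretionary bonuses. arXiv:2511.23424, 2025.

\bibitem[BDV26]{BDV} A.~Bovo, T.~De Angelis, and S.~Villeneuve. A continuous-time dynamic contracting problem with limited liability and finite horizon. arXiv:2609.18287, 2026.

\bibitem[BH08]{BH} P.~Briand and Y.~Hu. Quadratic BSDEs with convex generators and unbounded terminal conditions. \emph{Probability Theory and Related Fields}, 141:543--567, 2008.

\bibitem[BMZ11]{BMZ} B.~Bian, S.~Miao, and H.~Zheng. Smooth value functions for a class of nonsmooth utility maximization problems. \emph{SIAM Journal on Financial Mathematics}, 2:727--747, 2011.

\bibitem[CPT18]{CPT} J.~Cvitani\'c, D.~Possama\"i, and N.~Touzi. Dynamic programming approach to principal--agent problems. \emph{Finance and Stochastics}, 22:1--37, 2018.

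\bibitem[CQQ25]{CQQ} X.~Chen, S.~Qian, and G.~Qiao. Classical value function regularity in optimal contract design with quadratic effort cost. arXiv:2503.08503, 2025.

\bibitem[CWZ09]{CWZ} J.~Cvitani\'c, X.~Wan, and J.~Zhang. Optimal compensation with hidden action and lump-sum payment in a continuous-time model. \emph{Applied Mathematics and Optimization}, 59:99--146, 2009.

\bibitem[HM87]{HM} B.~Holmstr\"om and P.~Milgrom. Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica}, 55:303--328, 1987.

\bibitem[HT26]{HT} Y.~Huang and N.~Touzi. Backward SDE characterization of the finite horizon principal-agent problem. arXiv:2608.22818, 2026.

\bibitem[Kar68]{Kar} S.~Karlin. \emph{Total Positivity}, volume I. Stanford University Press, 1968.

\bibitem[KP23]{KP} D.~Kr\v sek and D.~Possama\"i. Randomisation with moral hazard: a path to existence of optimal contracts. arXiv preprint, 2023.

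\bibitem[Lam83]{Lam} R.~A. Lambert. Long-term contracts and moral hazard. \emph{The Bell Journal of Economics}, 14:441--452, 1983.

\bibitem[Lie96]{Lie} G.~M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem[Mat82]{Mat} H.~Matano. Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. \emph{Journal of the Faculty of Science, University of Tokyo, Section IA}, 29:401--441, 1982.

\bibitem[Rog85]{Rog} W.~P. Rogerson. Repeated moral hazard. \emph{Econometrica}, 53:69--76, 1985.

\bibitem[San08]{San} Y.~Sannikov. A continuous-time version of the principal-agent problem. \emph{The Review of Economic Studies}, 75:957--984, 2008.

\end{thebibliography}
\end{document}
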